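# The Price of Heterogeneity: The Exact Minimax Trade-off for Variable Selection under Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

If every nonzero regression coefficient is known to exceed a given size, is variable selection hardest when all of them sit at that size? We show that under Gaussian designs with linear sparsity it never is. We determine the exact minimax trade-off between the true positive and false discovery proportions, over all selection methods and all deterministic coefficient vectors obeying a beta-min condition. The result places no upper bound on the effect sizes and requires only that there be more observations than true effects. We then prove that every bounded distribution of effect sizes can be made stronger in such a way that the best possible trade-off becomes strictly worse. For strong or very sparse effects, heterogeneity costs one observation per true effect. In particular, the minimax sample size in the sparse limit is $k+2k\log(p/k)/\log(1+\mathsf{snr})$. The proof reduces an arbitrary coefficient vector to an i.i.d. one by a hint of small entropy, and then removes the hint using held-out data.

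## 1 Introduction

Consider the linear model

$$y=X\beta+z, \tag{1.1}$$

where $X$ is an $n\times p$ design matrix, $z$ is noise, and $\beta\in\mathbb R^p$ has $k$ nonzero entries. A *selector* is any rule, possibly randomized, that maps $(X,y)$ to a set $\widehat S\subset\{1,\dots,p\}$. Let $\mathrm{TP}=|\widehat S\cap\operatorname{supp}\beta|$ and $\mathrm{FP}=|\widehat S|-\mathrm{TP}$. The true positive proportion and the false discovery proportion are

$$\mathrm{TPP}=\frac{\mathrm{TP}}{k},\qquad \mathrm{FDP}=\frac{\mathrm{FP}}{\max\{|\widehat S|,1\}}.$$

Su, Bogdan and Candès (2017) showed that the Lasso faces a trade-off between these two quantities when $k$, $n$ and $p$ are proportional. Wang, Yang and Su (2020) found that this trade-off depends on *effect size heterogeneity*. Without noise, equal effects are worst for the Lasso and widely spread effects are best, so stronger signals can lead to worse selection. They attribute the phenomenon to shrinkage.

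This raises a question about the statistical problem itself. Which effect sizes are hardest when *any* method may be used, and what can be guaranteed against them?

The usual way to ask for a guarantee is the beta-min condition, under which each nonzero $|\beta_j|$ is at least $a$. Lower bounds for this class are commonly obtained by setting all effects equal to $a$ (Wainwright, 2009; Ndaoud and Tsybakov, 2020). In the Gaussian sequence model that choice gives sharp results (Butucea et al., 2018). In a very sparse regression setting, Roy, Tewari and Zhu (2022) showed that heterogeneity harms marginal screening but not best subset selection. Under linear sparsity, Reeves and Gastpar (2012, 2013) obtained upper and lower bounds that do not coincide. The exact formulas available in this regime concern coefficients drawn independently from a known prior (Reeves and Pfister, 2019; Barbier et al., 2019). To our knowledge, the minimax trade-off has remained open.

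We determine it in Theorem 1. Each prior $\Pi$ has a trade-off curve $q^\Pi$, given by a one-dimensional minimization. The minimax curve is the upper envelope

$$q^\star=\sup_\Pi q^\Pi$$

over bounded symmetric priors that respect the beta-min condition. For each target power, one selector achieves it, to any prescribed accuracy, for all coefficient vectors in the class. The class includes vectors such as $\beta_j=M^j$, $j\le k$, whose effects grow without bound. No selector does better.

Theorem 2 shows that the supremum is never attained by equal effects, nor by any other bounded prior. Every such prior can be strengthened so that its optimal trade-off becomes strictly worse. Thus stronger signals can hurt even the best method, and the direction is opposite to that for the Lasso: here the harm comes from heterogeneity. Theorems 3 and 4 measure the harm in two limits, where it amounts to the loss of $k$ observations.

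The mechanism behind Theorem 2 is a form of competition that involves no shrinkage. Raise a small fraction $\eta$ of the effects by about $\sqrt{\log(1/\eta)}$ standard errors. This gains at most $\eta$ in power. But the raised effects are too rare to be told apart from ordinary ones with large noise, so they are badly estimated. Their errors add order $\eta\log(1/\eta)$ to the noise seen by every other variable, and this loss exceeds the gain.

The main difficulty in Theorem 1 is the upper bound. A Bayes rule carries no guarantee at a fixed $\beta$, and the priors in question form no compact family. We show that a hint of arbitrarily small entropy per variable turns any instance into an *exact* i.i.d. instance, with a prior from a finite list. The selector tries all hints and uses a small held-out sample to count the false discoveries of each resulting model.

### 1.1 Organization

Section 2 states the minimax theorem. Section 3 shows that stronger effects can always make selection worse. Section 4 proves the minimax theorem. Section 5 evaluates the trade-off in two limits, and Section 6 lists open questions. Supporting proofs are in the appendix.

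## 2 The Minimax Trade-off

We use the following *working hypotheses* throughout.

*Gaussian design matrix.* The entries of $X$ are i.i.d. $\mathcal N(0,1/p)$, and $n,p\to\infty$ with $n/p\to\delta>0$. With this scaling, increasing $\delta$ simply adds observations.

*Regression coefficients.* Fix $0<\epsilon<1$ and $a>0$. The parameter space is

$$\Theta_p=\Big\{\beta\in\mathbb R^p:\ \big||\operatorname{supp}\beta|-\epsilon p\big|\le p^{2/3},\ \ |\beta_j|\ge a\text{ for all }j\in\operatorname{supp}\beta\Big\}.$$

*Noise.* The vector $z\sim\mathcal N(0,I_n)$ is independent of $X$. Effect sizes are therefore measured in units of the noise level.

Selectors may depend on $\delta,\epsilon,a$. "With high probability" means with probability tending to one. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 2.1 Effect sizes with a known distribution

**Definition 2.1.** A random variable $\Pi$ is an *admissible prior* if it is bounded and symmetric, $\mathbb P(\Pi\ne0)=\epsilon$, and $|\Pi|\ge a$ whenever $\Pi\neq0$. We write $\mathcal P$ for the set of admissible priors and $\Pi^\star$ for $\Pi$ conditioned to be nonzero. The *homogeneous prior* $\Pi^\nabla$ is the one whose nonzero values are $\pm a$.

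Let $Y_s=\sqrt s\,\Pi+W$, where $W\sim\mathcal N(0,1)$ is independent of $\Pi$. Put $I_\Pi(s)=I(\Pi;Y_s)$ and $\operatorname{mmse}_\Pi(s)=\mathbb E\operatorname{Var}(\Pi\mid Y_s)$. The function $\operatorname{mmse}_\Pi$ is nonincreasing, is at most $1/s$, and equals $2I_\Pi'$ (Guo, Shamai and Verdú, 2005). Define

$$F_\Pi(s;\delta)=I_\Pi(s)+\tfrac12D_\delta(s),\qquad D_\delta(s)=s-\delta-\delta\log\frac s\delta\ \ge0. \tag{2.1}$$

Minimizers of $F_\Pi$ over $s>0$ exist, and each satisfies

$$s\,\big(1+\operatorname{mmse}_\Pi(s)\big)=\delta. \tag{2.2}$$

Let $s_\Pi(\delta)$ be the smallest one. Call $\delta$ *regular* for $\Pi$ if the minimizer is unique.

We will use an elementary comparison principle: if $G-F$ is strictly decreasing, then every minimizer of $G$ is at least every minimizer of $F$. It shows that the minimizers of (2.1) increase with $\delta$. Hence all but countably many $\delta$ are regular.

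For $0<u<1$, let $t_\Pi(u)$ be the root in $t$ of

$$\mathbb P\big(|\sqrt{s_\Pi(\delta)}\,\Pi^\star+W|>t\big)=u,$$

and set

$$\alpha^\Pi(u;\delta)=2\Phi(-t_\Pi(u)),\qquad q^\Pi(u;\delta)=\frac{(1-\epsilon)\alpha^\Pi(u;\delta)}{(1-\epsilon)\alpha^\Pi(u;\delta)+\epsilon u}. \tag{2.3}$$

The likelihood ratio of $\sqrt s\,\Pi^\star+W$ against $W$ at a point $x$ is $\mathbb E[\cosh(\sqrt s\,\Pi^\star x)e^{-s(\Pi^\star)^2/2}]$. This is strictly increasing in $|x|$. So $\alpha^\Pi$ is the smallest level of a test with power $u$, and it is convex in $u$. It is also nonincreasing in $\delta$.

**Proposition 2.2.** *Let $\beta_1,\dots,\beta_p$ be i.i.d. copies of $\Pi\in\mathcal P$, independent of $(X,z)$. Let $\delta$ be regular for $\Pi$ and let $0<u<1$.*

*(a) For a suitable constant $\theta$, the selector $\{j:\mathbb P(\beta_j\ne0\mid X,y)>\theta\}$ satisfies $\mathrm{TP}/p\to\epsilon u$ and $\mathrm{FP}/p\to(1-\epsilon)\alpha^\Pi(u;\delta)$ in probability.*

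*(b) For every selector and every $\nu>0$,*
$$\mathbb P\big(\mathrm{TPP}\ge u,\ \mathrm{FDP}\le q^\Pi(u;\delta)-\nu\big)\to0.$$

This is a form of the decoupling principle predicted by Guo and Verdú (2005) and applied to support recovery by Reeves and Gastpar (2012). We claim no novelty for it. Appendix A.1 derives it from the published formula for the mutual information.

**Remark 2.3.** Part (b) holds at every $\delta$ if (2.3) is computed from the largest minimizer of (2.1). To see this, give the selector extra rows and let regular values $\delta'$ decrease to $\delta$.

### 2.2 Arbitrary effect sizes

Define

$$\alpha^\star(u;\delta)=\sup_{\Pi\in\mathcal P}\alpha^\Pi(u;\delta),\qquad q^\star(u;\delta)=\sup_{\Pi\in\mathcal P}q^\Pi(u;\delta). \tag{2.4}$$

Both are nonincreasing in $\delta$, so they have one-sided limits at $\delta-$ and $\delta+$. The function $\alpha^\star$ and its one-sided limits are convex in $u$, hence continuous on $(0,1)$. By considering rational $u$, we see that for all but countably many $\delta$,

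$$q^\star(u;\delta-)=q^\star(u;\delta)=q^\star(u;\delta+)\quad\text{for all }u\in(0,1). \tag{2.5}$$

**Theorem 1.** *Let $\delta>\epsilon$, $0<u<1$ and $\nu>0$.*

*(a) There is a selector such that*
$$\inf_{\beta\in\Theta_p}\mathbb P_\beta\big(\mathrm{TPP}\ge u,\ \mathrm{FDP}\le q^\star(u;\delta-)+\nu\big)\to1.$$

*(b) For every selector,*
$$\inf_{\beta\in\Theta_p}\mathbb P_\beta\big(\mathrm{TPP}\ge u,\ \mathrm{FDP}\le q^\star(u;\delta+)-\nu\big)\to0.$$

By (2.5), $q^\star$ is the exact minimax trade-off except at sampling ratios where it jumps. The transition is sharp: the best worst-case probability of success tends to one above the curve and to zero below it.

**Remark 2.4.** In part (a), the coefficients are deterministic and may grow with $p$ at any rate. Their empirical distribution need not converge or be tight. Nevertheless, only bounded priors appear in (2.4). Effects of unlimited size are therefore no more harmful than large bounded ones.

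## 3 Stronger Effects, Worse Selection

We now ask which priors approach the supremum in (2.4). Say that $\Pi'\in\mathcal P$ is *stronger* than $\Pi\in\mathcal P$ if they can be coupled so that $|\Pi'|\ge|\Pi|$ almost surely. Both have sparsity $\epsilon$. Every admissible prior is stronger than $\Pi^\nabla$.

**Theorem 2.** *For every $\delta>0$, $\Pi\in\mathcal P$ and $0<\nu<1/2$, there is a stronger prior $\Pi'\in\mathcal P$ such that*
$$q^{\Pi'}(u;\delta)>q^\Pi(u;\delta)\qquad\text{for all }\nu\le u\le1-\nu.$$
*This holds whichever minimizer of $F_{\Pi'}$ is used to compute $q^{\Pi'}$.*

Suppose $\delta$ is regular for $\Pi$. By Proposition 2.2 and Remark 2.3, a trade-off attainable with the weaker effects is then out of reach for every selector with the stronger ones, including selectors that know $\Pi'$.

**Corollary 3.1.** *For all $\delta,\epsilon,a$, all $0<u<1$ and all $\Pi\in\mathcal P$, we have $q^\star(u;\delta)>q^\Pi(u;\delta)$. In particular, the homogeneous prior never attains the minimax curve, and neither does any prior with finitely many effect sizes.*

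The proof uses the fact that a rare atom placed just below its detection threshold has a large estimation risk. This idea comes from sparse minimax estimation (Donoho and Johnstone, 1994).

### 3.1 Proof of Theorem 2

Let $|\Pi|\le B$ and $s=s_\Pi(\delta)$. For large $m$, put

$$\eta=e^{-m^2},\qquad b=B+m/\sqrt s.$$

Obtain $\Pi'$ by replacing $\Pi$ with $b\operatorname{sgn}(\Pi)$ on an independent event $E$ of probability $\eta$. Then $\Pi'$ is admissible and stronger than $\Pi$. The constants below do not depend on $m$.

We first compare estimation errors. Let $g_r$ be the posterior mean under $\Pi'$ in the scalar model with parameter $r$. Conditioning on whether $E$ occurs and using symmetry,

$$\operatorname{mmse}_{\Pi'}(r)\ge(1-\eta)\operatorname{mmse}_\Pi(r)+\eta\epsilon\,\mathbb E\big(b-g_r(\sqrt r\,b+W)\big)^2. \tag{3.1}$$

Suppose $r\le3s/2$ and $|W|\le1$. At the observation $\sqrt r\,b+W$, the posterior probability of $E$ is at most

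$$\frac{\eta\,\phi(0)}{(1-\eta)\,\phi(\sqrt r(b+B)+1)}\le\exp\big(-m^2/4+O(m)\big).$$

Hence $g_r\le B+o(1)$ there, and $b-g_r\ge m/(2\sqrt s)$. So for some $c>0$ and all large $m$, (3.1) gives

$$\operatorname{mmse}_{\Pi'}(r)-\operatorname{mmse}_\Pi(r)\ge\begin{cases}c\eta m^2,& r\le3s/2,\\ -B^2\eta,& r>3s/2.\end{cases} \tag{3.2}$$

Let $s'$ be any minimizer of $F_{\Pi'}$. By (2.2), $s'\le\delta$. For $s<r\le\delta$, the minimality of $s$ and (3.2) give

$$F_{\Pi'}(r;\delta)-F_{\Pi'}(s;\delta)\ge\frac12\int_s^r(\operatorname{mmse}_{\Pi'}-\operatorname{mmse}_\Pi)>0$$

once $cm^2s/2>B^2\delta$. Thus $s'\le s$. Applying (2.2) to both priors,

$$\frac\delta{s'}=1+\operatorname{mmse}_{\Pi'}(s')\ge1+\operatorname{mmse}_\Pi(s)+c\eta m^2=\frac\delta s+c\eta m^2.$$

Therefore $s'\le s-c_1\eta m^2$ for some $c_1>0$.

Finally, for $u\in[\nu,1-\nu]$ the threshold $t=t_\Pi(u)$ stays in a compact subset of $(0,\infty)$. The function $r\mapsto\mathbb P(|\sqrt r\,\Pi^\star+W|>t)$ is increasing, and its derivative on $[s/2,s]$ is at least some $c_2>0$, uniformly in these $t$. Consequently

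$$\mathbb P\big(|\sqrt{s'}\,\Pi'^\star+W|>t\big)\le\mathbb P\big(|\sqrt{s'}\,\Pi^\star+W|>t\big)+\eta\le u-c_1c_2\eta m^2+\eta<u$$

for large $m$. To reach power $u$ under $\Pi'$, the threshold must be strictly lower than $t$. By (2.3), $q^{\Pi'}(u;\delta)>q^\Pi(u;\delta)$. ∎

## 4 Proofs for the Minimax Trade-off

### 4.1 The upper bound

Fix $\epsilon<\delta_0<\delta_1<\delta$, $u<u_1<1$ and $0<\eta\le\epsilon(u_1-u)/5$. Call the first $n_1=\lfloor\delta_1p\rfloor$ rows *training rows* and the rest *validation rows*.

Our selector does not depend on $\beta$, so it suffices to argue along an arbitrary sequence $\beta\in\Theta_p$. The selector first applies a uniformly random signed permutation to the columns of $X$, and it undoes the permutation at the end. We may thus assume that $\beta$ is a uniformly random signed permutation of a fixed vector, independent of $(X,z)$.

Put $\bar m=\epsilon u_1+(1-\epsilon)\alpha^\star(u_1;\delta_0)$. Call a set $S$ *good* if

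$$|S\cap\operatorname{supp}\beta|\ge(\epsilon u_1-2\eta)p\qquad\text{and}\qquad|S|\le(\bar m+\eta)p. \tag{4.1}$$

We need three lemmas. The first two are proved in Appendix A.2.

**Lemma 4.1 (pilot estimate).** *There are a constant $C_0=C_0(\delta_1,\epsilon)>0$ and an estimator $\widetilde\beta$, computed from the training rows, such that $\|\widetilde\beta-\beta\|^2\le C_0p$ with high probability.*

**Lemma 4.2 (validation).** *There are a constant $c_0>0$ and statistics $\widehat T(S)$, indexed by $S\subset\{1,\dots,p\}$, with the following property. Let $\mathcal L$ be any family of at most $e^{c_0p}$ sets, computed from the training rows and independent randomization. Then, with high probability,*
$$\max_{S\in\mathcal L}\big|\widehat T(S)-|S\cap\operatorname{supp}\beta|\big|\le\eta p.$$

**Lemma 4.3 (short list).** *For every $c>0$, one can compute from the training rows and independent randomization a family of at most $e^{cp}$ sets that contains a good set with high probability.*

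**Proof of Theorem 1(a).** Take the family $\mathcal L$ of Lemma 4.3 with $c=c_0$. Output a smallest $S\in\mathcal L$ with $\widehat T(S)\ge(\epsilon u_1-3\eta)p$, or the empty set if there is none.

With high probability a good set passes this test, so $|\widehat S|\le(\bar m+\eta)p$. On the same event,

$$\mathrm{TP}\ge(\epsilon u_1-4\eta)p\ge(\epsilon u+\eta)p.$$

Hence $\mathrm{TPP}\ge u$ for large $p$, and

$$\mathrm{FDP}\le1-\frac{\epsilon u}{\epsilon u_1+(1-\epsilon)\alpha^\star(u_1;\delta_0)+\eta}.$$

Let $\eta\downarrow0$, then $\delta_0\uparrow\delta$, then $u_1\downarrow u$. The right side tends to $q^\star(u;\delta-)$, so some fixed choice of the constants gives the claim. ∎

It remains to prove Lemma 4.3, which is the core of the argument. Two of its devices are borrowed from information theory: reduction modulo a lattice with a random dither (Erez and Zamir, 2004), and simulation of a random variable by picking one of many draws from a reference law (Harsha et al., 2010).

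**Proof of Lemma 4.3.**

*Step 1: folding the large effects.* For $K>0$ and $h\in[0,K]$, define

$$f_h(b)=K\operatorname{sgn}(b)\max\Big\{0,\Big\lfloor\frac{|b|-a-h}K\Big\rfloor\Big\}.$$

This function is odd, nondecreasing and $K\mathbb Z$-valued. If $|b|\ge a$, then

$$a\le|b-f_h(b)|\le B:=a+2K.$$

For $h$ uniform on $[0,K]$, we have $\mathbb Ef_h(b)=\operatorname{sgn}(b)(|b|-a-K)_+$ and $|f_h(b)-\mathbb Ef_h(b)|\le K$. Since $f_h$ is monotone, it follows that

$$\mathbb E|f_h(b)-f_h(b')|\le|b-b'|. \tag{4.2}$$

Draw independent uniform $h_1,\dots,h_p$ and set

$$v_j=f_{h_j}(\beta_j),\qquad\widetilde v_j=f_{h_j}(\widetilde\beta_j),\qquad\beta^\circ=\beta-v.$$

The folded vector $\beta^\circ$ has the same support as $\beta$, and its nonzero entries have magnitudes in $[a,B]$. It is independent of $(X,z)$, and its law is invariant under signed permutations.

The selector knows $\widetilde v$ but not $v$. By Lemma 4.1, $\|\widetilde\beta-\beta\|_1\le\sqrt{C_0}\,p$ with high probability. Given $(\beta,\widetilde\beta)$, the variables $|v_j-\widetilde v_j|$ are independent with variances at most $4K^2$. So (4.2) and Chebyshev's inequality show that, with high probability,

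$$v\in\mathcal V:=\big\{\widetilde v+Kx:\ x\in\mathbb Z^p,\ \|x\|_1\le2\sqrt{C_0}\,p/K\big\}.$$

There are at most $2^m\binom{p+m}m$ integer vectors with $\ell_1$ norm at most $m$. We may therefore fix $K$ so large that $|\mathcal V|\le e^{cp/3}$.

*Step 2: coupling with an i.i.d. vector.* Choose $\kappa>0$, then $\rho>0$, then $\zeta>0$, so that

$$\delta_0+\kappa^2\delta_1<\delta_1,\qquad\frac{2\delta\rho^2}{\kappa^2}\le\frac c4,\qquad\zeta^2+8B^2\zeta\le\rho^2,\qquad2\zeta\le\eta.$$

Let $G$ be the finite grid consisting of $0$ and the points $\pm(a+i\zeta)$, $i=0,1,\dots$, that lie in $[-B,B]$. Let $\mathcal Q\subset\mathcal P$ be a finite $\zeta$-net, in total variation, of the admissible priors supported on $G$.

Round the magnitudes of $\beta^\circ$ down to $G$ and call the result $\bar\beta$. Its empirical distribution is within $o_{\mathbb P}(1)$ of an admissible prior on $G$. Let $\Pi\in\mathcal Q$ be nearest to this empirical distribution, with a fixed rule for ties.

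Draw $p$ independent values from $\Pi$. Arrange them into a vector $\beta'$ that agrees with $\bar\beta$ in as many positions as possible, choosing uniformly among such arrangements. Given the empirical distribution of $\bar\beta$, the vector $\beta'$ is exchangeable and has multinomial counts. Its entries are therefore i.i.d. copies of $\Pi$.

With high probability, $\beta'$ and $\bar\beta$ differ in at most $2\zeta p$ positions. In that case

$$\|\beta'-\beta^\circ\|^2\le\rho^2p,\qquad|\operatorname{supp}\beta'\,\triangle\,\operatorname{supp}\beta|\le\eta p. \tag{4.3}$$

The whole collection $(\beta,v,\Pi,\beta')$ is independent of $(X,z)$.

*Step 3: the Bayes rules.* Consider the i.i.d. model with prior $Q\in\mathcal Q$, with $\lfloor\delta_2p\rfloor$ rows, and with noise variance $1+\kappa^2$. Dividing the response by $\sqrt{1+\kappa^2}$ puts it in the setting of Proposition 2.2, with a rescaled prior and a rescaled $a$. In terms of the original $Q$, its function (2.1) is, up to an additive constant,

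$$I_Q(s)+\tfrac12\big((1+\kappa^2)s-\delta_2\log s\big). \tag{4.4}$$

Since $\mathcal Q$ is finite, we can choose $\delta_2\in(\delta_0+\kappa^2\delta_1,\delta_1)$ so that (4.4) has a unique minimizer for every $Q\in\mathcal Q$.

Up to a constant, (4.4) minus $F_Q(s;\delta_0)$ equals $\frac12(\kappa^2s-(\delta_2-\delta_0)\log s)$. This is strictly decreasing on $(0,\delta_1]$, an interval containing the minimizers of both functions. So the minimizer of (4.4) is at least $s_Q(\delta_0)$.

Proposition 2.2(a) now supplies a rule $S_Q$ for this model. With high probability, it makes at least $(\epsilon u_1-\eta)p$ true selections and at most $(\bar m+\eta)p$ selections in total.

*Step 4: an exact i.i.d. instance.* Let $(X_*,y_*)$ be the first $\lfloor\delta_2p\rfloor$ training rows, with noise $z_*$, and put $d=X_*(\beta'-\beta^\circ)$. By (4.3) and independence, $\|d\|^2\le2\delta\rho^2p$ with high probability. For an independent standard Gaussian vector $g$,

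$$y_*-X_*v+(d+\kappa g)=X_*\beta'+z_*+\kappa g.$$

Given $\Pi$, the right side follows exactly the model of Step 3 with $Q=\Pi$. Define the random set

$$\mathcal G=\big\{w:\ S_\Pi(X_*,\,y_*-X_*v+w)\text{ is good}\big\},$$

which does not depend on $g$. Step 3 and (4.3) give $\mathbb P(d+\kappa g\in\mathcal G)\to1$. Hence, with high probability, $\mathcal G$ has measure at least $1/2$ under $\mathcal N(d,\kappa^2I)$.

The likelihood ratio of $\mathcal N(d,\kappa^2I)$ to $\mathcal N(0,\kappa^2I)$ has second moment $e^{\|d\|^2/\kappa^2}$ under the latter law. By the Cauchy–Schwarz inequality, with high probability,

$$\mathcal N(0,\kappa^2I)(\mathcal G)\ge\tfrac14e^{-\|d\|^2/\kappa^2}\ge\tfrac14e^{-cp/4}. \tag{4.5}$$

*Step 5: trying all hints.* Draw $N=\lceil e^{cp/3}\rceil$ independent vectors $w_i\sim\mathcal N(0,\kappa^2I)$, and let

$$\mathcal L=\big\{S_Q(X_*,\,y_*-X_*v'+w_i):\ Q\in\mathcal Q,\ v'\in\mathcal V,\ 1\le i\le N\big\}.$$

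This family is computed from the training rows and independent randomization. Its size is at most $e^{cp}$ for large $p$. With high probability $v\in\mathcal V$, and by (4.5) some $w_i$ lies in $\mathcal G$. The member of $\mathcal L$ indexed by $(\Pi,v,i)$ is then good. ∎

### 4.2 The lower bound

**Proof of Theorem 1(b).** Choose $\delta'>\delta$ and $\Pi\in\mathcal P$ with $q^\Pi(u;\delta')>q^\star(u;\delta+)-\nu/2$. Decreasing $\delta'$ preserves this inequality, so we may take $\delta'$ regular for $\Pi$.

A selector for $n$ rows is also a selector for $\lfloor\delta'p\rfloor$ rows that ignores some of them. Draw the entries of $\beta$ independently from $\Pi$. By Proposition 2.2(b), the event in part (b) has probability tending to zero on average over $\beta$. Since $\beta\in\Theta_p$ with high probability, the infimum over $\Theta_p$ also tends to zero. ∎

This argument does not use the assumption $\delta>\epsilon$.

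## 5 Illustrations

The gap produced by the proof of Theorem 2 is small. We now evaluate (2.4) in two limits where the full gap is large. The results concern the limiting curves, so $p\to\infty$ is taken first. Proofs are in Appendix A.3.

### 5.1 Strong effects

**Theorem 3.** *Fix $\delta>\epsilon$ and $0<u<1$. As $a\to\infty$,*
$$\log q^\star(u;\delta)=-(1+o(1))\frac{(\delta-\epsilon)a^2}2,\qquad\log q^{\Pi^\nabla}(u;\delta)=-(1+o(1))\frac{\delta a^2}2.$$

A calculation based on equal effects therefore understates the minimax FDP by an exponential factor. On this scale, $n$ observations with arbitrary effects are worth $n-k$ observations with homogeneous ones.

### 5.2 Sparse effects

Let $\mathsf{snr}=\epsilon a^2$, the signal-to-noise ratio of one observation under $\Pi^\nabla$. Define

$$\delta^\nabla=\frac{2\epsilon\log(1/\epsilon)}{\log(1+\mathsf{snr})},\qquad\delta^\star=\epsilon+\delta^\nabla.$$

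**Theorem 4.** *Fix $u,\eta\in(0,1)$. Let $\epsilon\to0$, with $a>0$ and $\delta>\epsilon$ depending on $\epsilon$ in any way.*

*(a) If $\delta\ge(1+\eta)\delta^\star$, then $q^\star(u;\delta)\to0$. If $\delta\le(1-\eta)\delta^\star$, then $q^\star(u;\delta)\to1$.*

*(b) The same statements hold for $q^{\Pi^\nabla}$, with $\delta^\nabla$ in place of $\delta^\star$.*

Part (b) is the all-or-nothing threshold of Reeves, Xu and Zadik (2019), included for comparison. See Scarlett and Cevher (2017) and Luneau, Barbier and Macris (2020) for other specified priors. Part (a) says that the minimax sample size is

$$n^\star=k+\frac{2k\log(p/k)}{\log(1+\mathsf{snr})}.$$

Bounds of this shape, without matching constants, appear in Rahnama Rad (2011) and Reeves and Gastpar (2012, 2013).

For example, take $\mathsf{snr}=1/\epsilon$ and $n=2.5k$. If all effects have size $a$, selection can be asymptotically perfect. Now multiply each effect by an independent factor uniform on $[1,1.01]$. The proof of part (a) shows that every selector with a fixed positive power then has FDP tending to one.

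## 6 Discussion

Effect size heterogeneity matters for the best possible selector as well as for the Lasso. Under a beta-min condition, the minimax trade-off is the envelope (2.4), and equal effects never attain it. Power calculations that place every effect at the smallest size of interest are therefore optimistic under linear sparsity.

Several questions remain. Our selector takes exponential time, and we do not know when $q^\star$ can be reached in polynomial time. For $\delta\le\epsilon$ the lower bound holds, but we have not proved a matching upper bound, because Lemma 4.1 needs more rows than true effects. Corollary 3.1 rules out bounded least favorable priors without identifying the limiting shape of a maximizing sequence. Finally, it would be useful to extend the reduction of Lemma 4.3 to correlated designs, where the columns are no longer exchangeable.

## A Technical Proofs

### A.1 Proof of Proposition 2.2

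We use two published facts. Both concern model (1.1) with the design and noise of Section 2, and with i.i.d. coefficients from a bounded nonconstant prior $\Pi$.

**Fact 1** (Barbier et al., 2019, Theorem 1, for the linear Gaussian channel).
$$\frac1pI(\beta;y\mid X)\to\min_{s>0}F_\Pi(s;\delta).$$

**Fact 2** (Reeves and Pfister, 2019, Lemma 11). The information density $\log\frac{p(y\mid\beta,X)}{p(y\mid X)}$ has variance at most $C(1+n/p)^2p$. Here $C$ depends only on a bound for $\mathbb E\Pi^4$.

The rest is a cavity argument in the style of Talagrand (2011). See Mordecki, Rahman and Sáenz (2026) for related work on marginals. Write $s=s_\Pi(\delta)$.

**Step 1: the posterior law of the noise.** Let $\langle\cdot\rangle$ denote posterior expectation and put $\widehat z=\mathbb E[z\mid X,y]$. Let $e',e''$ be conditionally independent posterior draws of $z-\widehat z$. We claim that, in probability,

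$$\frac{\|\widehat z\|^2}p\to s,\qquad\frac{\|e'\|^2}p\to\delta-s,\qquad\frac{e'\cdot e''}p\to0. \tag{A.1}$$

Put $\mu=X\beta$ and consider the response $\sqrt\gamma\,\mu+z$. By Fact 1, its mutual information divided by $p$ tends to

$$f(\gamma)=\min_{r>0}\big[I_\Pi(r)+\tfrac12D_\delta(r/\gamma)\big].$$

The minimizer at $\gamma=1$ is unique. By the envelope theorem, $f$ is differentiable there, with $f'(1)=(\delta-s)/2$.

The mutual information is concave in $\gamma$, with derivative $M(\gamma)/2$, where $M(\gamma)$ is the minimum mean squared error for $\mu$. Therefore

$$\lim_{t\downarrow0}\ \limsup_{p\to\infty}\frac{M(1)-M(1+t)}p=0.$$

Let $\Sigma=\operatorname{Cov}(\mu\mid X,y)=\operatorname{Cov}(z\mid X,y)$, and let $\lambda$ be its largest eigenvalue. Raising $\gamma$ from $1$ to $1+t$ is equivalent to also observing $\sqrt t\,\mu$ in independent standard Gaussian noise. The best linear use of that observation gives

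$$M(1)-M(1+t)\ge\mathbb E\operatorname{tr}\big(t\Sigma^2(I+t\Sigma)^{-1}\big)\ge\mathbb E\lambda-1/t.$$

It follows that $\mathbb E\lambda=o(p)$.

The information density at $\gamma=x^2$ is

$$\imath(x)=-\log\int\exp\Big(-\frac{x^2}2\|\mu-\mu'\|^2-x\,z\cdot(\mu-\mu')\Big)\,d\Pi^{\otimes p}(\beta'),\qquad\mu'=X\beta'.$$

By Facts 1 and 2, $\imath(x)/p\to f(x^2)$ in probability for each $x>0$. With high probability $\|X\|_{\rm op}\le2+\sqrt\delta$, and on this event $\imath(x)-Cpx^2$ is concave for a suitable constant $C$. Hence $\imath'(1)/p\to2f'(1)=\delta-s$ in probability.

With $z'=y-\mu'$, differentiation gives $\imath'(1)=\langle\|z'\|^2\rangle-z\cdot\widehat z$. The first term is $\mathbb E[\|z\|^2\mid X,y]=\delta p+o_{\mathbb P}(p)$. So $z\cdot\widehat z=sp+o_{\mathbb P}(p)$.

Given the data, $(z-\widehat z)\cdot\widehat z$ is centered with variance at most $\lambda\|\widehat z\|^2=o_{\mathbb P}(p^2)$. This proves the first limit in (A.1). Expanding $\|z-\widehat z\|^2$ proves the second. The third follows from $\langle(e'\cdot e'')^2\rangle=\operatorname{tr}\Sigma^2\le\lambda\operatorname{tr}\Sigma=o_{\mathbb P}(p^2)$.

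**Step 2: two coordinates.** Let $P_b$ be the law of $(X,y)$ given $(\beta_1,\beta_2)=b$. Under $P_0$, the columns $X_1,X_2$ are independent of the remaining data, which follow the model with $p-2$ columns. Renormalizing those columns multiplies $\gamma$ by $1-2/p$. This does not change the limit $f$, by monotonicity in $\gamma$ and continuity of $f$. So (A.1) holds for the reduced model, to which $\langle\cdot\rangle$ and $\widehat z$ now refer.

Put $\xi=b_1X_1+b_2X_2$ and $H=(X_1\cdot\widehat z,\,X_2\cdot\widehat z)$. Then

$$L_b:=\frac{dP_b}{dP_0}=e^{\,b\cdot H-\|\xi\|^2/2}\,\big\langle e^{\xi\cdot e'}\big\rangle.$$

Under $P_0$ and given the reduced data, the last factor has first and second moments

$$\Big\langle e^{\|b\|^2\|e'\|^2/(2p)}\Big\rangle\qquad\text{and}\qquad\Big\langle e^{\|b\|^2\|e'+e''\|^2/(2p)}\Big\rangle.$$

The exponents are bounded when the reduced design has bounded operator norm. By (A.1), the two moments tend in probability to $e^{\|b\|^2(\delta-s)/2}$ and its square. Since $\|\xi\|^2\to\delta\|b\|^2$, we obtain $L_b-\Lambda_b\to0$ in $P_0$-probability, where

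$$\Lambda_b=e^{\,b\cdot H-s_p\|b\|^2/2},\qquad s_p=\|\widehat z\|^2/p.$$

Both $L_b$ and $\Lambda_b$ are nonnegative with mean one, and they converge in law to a variable with mean one. They are therefore uniformly integrable, and $\mathbb E_0|L_b-\Lambda_b|\to0$.

Integrating over $b$ shows that replacing $L_b$ by $\Lambda_b$ changes the joint law of $(\beta_1,\beta_2,X,y)$ by $o(1)$ in total variation. It thus changes the posterior of $(\beta_1,\beta_2)$ by $o(1)$ in expected total variation. After the replacement and given $s_p$, the variables $H_j/\sqrt{s_p}$ are independent scalar observations $\sqrt{s_p}\,\beta_j+W_j$. The posterior is the product of the two scalar posteriors.

**Step 3: conclusion.** Let $\omega_j=1\{\beta_j\ne0\}$ and $\pi_j=\mathbb E[\omega_j\mid X,y]$. Let $\omega=1\{\Pi\ne0\}$ and $\pi=\mathbb E[\omega\mid Y_s]$ be their scalar counterparts. By Step 2 and exchangeability, the empirical law of the pairs $(\omega_j,\pi_j)$ converges weakly in probability to the law of $(\omega,\pi)$. Also,

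$$\mathbb E\big|\operatorname{Cov}(\omega_1,\omega_2\mid X,y)\big|\to0. \tag{A.2}$$

The variable $\pi$ is a strictly increasing function of $|Y_s|$, so its law is continuous. Let $\theta\in(0,1)$ be its value at $|Y_s|=t_\Pi(u)$. Part (a) follows.

For part (b), (A.2) implies that every selector satisfies $\mathrm{TP}=\sum_{j\in\widehat S}\pi_j+o_{\mathbb P}(p)$. Hence

$$(1-\theta)\mathrm{TP}-\theta\,\mathrm{FP}\le\sum_j(\pi_j-\theta)_++o_{\mathbb P}(p)=pA+o_{\mathbb P}(p),$$

where $A=\mathbb E(\pi-\theta)_+=(1-\theta)\epsilon u-\theta(1-\epsilon)\alpha^\Pi\ge0$. On the event $\mathrm{TPP}\ge u$, we have $\mathrm{TP}\ge\epsilon up-o_{\mathbb P}(p)$. Dividing by $\theta\,\mathrm{TP}$ gives

$$\frac{\mathrm{FP}}{\mathrm{TP}}\ge\frac{1-\theta}\theta-\frac A{\theta\epsilon u}-o_{\mathbb P}(1)=\frac{(1-\epsilon)\alpha^\Pi}{\epsilon u}-o_{\mathbb P}(1),$$

which proves (b). ∎

### A.2 Technical proofs for Section 4

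**Proof of Lemma 4.1.** Condition on $\beta$, and let $X,y,z$ refer to the training rows. Put $\bar k=\lfloor\epsilon p+p^{2/3}\rfloor$. Let $\widetilde\beta$ minimize $\|y-Xb\|$ over $\bar k$-sparse vectors $b$. Then $\|X(\widetilde\beta-\beta)\|\le2\|z\|$.

The difference $\widetilde\beta-\beta$ lies in one of the subspaces $\mathbb R^S+\mathbb R\beta$ with $|S|=\bar k$. There are at most $2^p$ of them, each of dimension at most $\bar k+1$. For $0<t<1$, cover the unit sphere of each by a $t$-net with at most $(3/t)^{\bar k+1}$ points.

With high probability $\|X\|_{\rm op}\le C_1:=2+\sqrt{\delta_1}$. On this event, if a unit vector $x$ in one of the subspaces has $\|Xx\|\le t$, then some net point $x'$ has $\|Xx'\|\le(1+C_1)t$. Since $\mathbb P(\chi^2_m\le rm)\le(er)^{m/2}$, the probability that such a net point exists is at most

$$2^p(3/t)^{\bar k+1}(C_2t)^{n_1},$$

where $C_2$ depends only on $\delta_1$. Because $\delta_1>\epsilon$, this tends to zero for a small fixed $t$. So, with high probability, $\|\widetilde\beta-\beta\|\le2\|z\|/t\le3\sqrt{\delta_1p}/t$. ∎

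**Proof of Lemma 4.2.** Condition on $\beta$, $\widetilde\beta$ and $\mathcal L$. Put $d=\beta-\widetilde\beta$ and $V=1+\|d\|^2/p$. By Lemma 4.1 we may assume $V\le1+C_0$.

Let $X,y$ refer to the $m=n-n_1$ validation rows, and let $r=y-X\widetilde\beta$. Then $r\sim\mathcal N(0,VI_m)$. Gaussian conditioning on $r$ gives

$$\frac pmX^\top r=\frac{\|r\|^2}{mV}\,d+\widehat\tau\Big(I-\frac{dd^\top}{pV}\Big)^{1/2}W',\qquad\widehat\tau^2=\frac{p\|r\|^2}{m^2},$$

where $W'\sim\mathcal N(0,I_p)$ is independent of $r$. The coefficient of $d$ is $1+O_{\mathbb P}(p^{-1/2})$. The matrix square root differs from $I$ by a matrix of rank at most one and norm at most one.

With high probability $\widehat\tau^2\le\tau^2:=(2+C_0)/(\delta-\delta_1)$. Let $Z$ be $\widetilde\beta+\frac pmX^\top r$ plus independent Gaussian noise of variance $(\tau^2-\widehat\tau^2)_+$ in each coordinate. Then, for some $W\sim\mathcal N(0,I_p)$,

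$$\|Z-\beta-\tau W\|=O_{\mathbb P}(1). \tag{A.3}$$

We count null coordinates with a Fourier kernel, as in Jin (2008). Put $T=3/(\eta a)$ and

$$\psi(x)=\frac1T\int_0^Te^{\tau^2t^2/2}\cos(tx)\,dt,\qquad\widehat T(S)=\sum_{j\in S}\big(1-\psi(Z_j)\big).$$

The function $\psi$ is Lipschitz and bounded by $\Psi=e^{\tau^2T^2/2}$. The error of $\widehat T(S)$ has three parts.

First, by (A.3), replacing $Z$ with $\beta+\tau W$ changes $\widehat T(S)$ by $O_{\mathbb P}(\sqrt p)$, uniformly in $S$.

Second, $\mathbb E\psi(b+\tau W_1)=\sin(Tb)/(Tb)$. This equals $1$ at $b=0$ and has magnitude at most $\eta/3$ for $|b|\ge a$. So the bias is at most $\eta p/3$.

Third, by Hoeffding's inequality, $\sum_{j\in S}\psi(\beta_j+\tau W_j)$ deviates from its mean by more than $\eta p/3$ with probability at most $2\exp(-\eta^2p/(18\Psi^2))$.

A union bound over $\mathcal L$ proves the lemma with $c_0=\eta^2/(36\Psi^2)$. ∎

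### A.3 Technical proofs for Section 5

We start with three estimates. With $\omega=1\{\Pi\ne0\}$, the chain rule gives

$$I_\Pi(s)=I(\omega;Y_s)+\epsilon I_{\Pi^\star}(s). \tag{A.4}$$

Since $\operatorname{mmse}_{\Pi^\star}(r)\le1/r$, it follows for $s<s_1$ that

$$I_\Pi(s_1)-I_\Pi(s)\le H(\omega\mid Y_s)+\frac\epsilon2\log\frac{s_1}s,$$

where $H$ denotes entropy. Let $s=s_\Pi(\delta)$, and compare $F_\Pi$ at $s$ and at $s_1=\delta-\epsilon$. We obtain

$$s\ge\delta-\epsilon\qquad\text{or}\qquad D_{\delta-\epsilon}(s)\le2H(\omega\mid Y_s). \tag{A.5}$$

For the homogeneous prior, comparison with $s_1=\delta$ gives

$$D_\delta(s)\le2H(\Pi^\nabla\mid Y_s)\le2H(\omega\mid Y_s)+2\epsilon\log2. \tag{A.6}$$

Finally, if $|\Pi|\le B$, then for a constant $C_u$ depending only on $u$,

$$\sqrt s\,a-C_u\le t_\Pi(u)\le\sqrt s\,B+C_u. \tag{A.7}$$

**Proof of Theorem 3.** Since $H(\omega\mid Y_s)\le\log2$, (A.5) bounds $s_\Pi(\delta)$ below by a positive constant independent of $a$ and $\Pi$. Thresholding $|Y_s|$ at $\sqrt s\,a/2$ therefore recovers $\omega$ with error probability tending to zero, uniformly in $\Pi$. By Fano's inequality, $H(\omega\mid Y_s)\to0$ uniformly. A second use of (A.5) gives

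$$\inf_{\Pi\in\mathcal P}s_\Pi(\delta)\ge\delta-\epsilon-o(1).$$

Together with (A.7), this proves the upper bound on $q^\star$.

For the lower bound, let $|\Pi^\star|$ be uniform on $[a,a+\sqrt a]$. Given $Y_s$, the event $\omega=1$ and the sign of $\Pi$, the posterior is a normal law of variance $1/s$ truncated to an interval. With probability tending to one, both endpoints are a diverging number of standard deviations from its center. Hence $s\operatorname{mmse}_\Pi(s)\ge\epsilon-o(1)$. By (2.2), $s\le\delta-\epsilon+o(1)$. Now apply (A.7) with $B=a+\sqrt a$.

For $\Pi^\nabla$, the first argument applied to (A.6) gives $H(\Pi^\nabla\mid Y_s)\to0$ and thus $s\to\delta$. Then (A.7) with $B=a$ finishes the proof. ∎

**Proof of Theorem 4.** Write $\ell=\log(1/\epsilon)$, $L=\log(1+\mathsf{snr})$ and $x=sa^2$. Then $\epsilon x=s\cdot\mathsf{snr}$, $\delta^\nabla L=2\epsilon\ell$ and $\delta^\star L=\epsilon(2\ell+L)$. Direct minimization gives

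$$\min_{s>0}\big[D_\delta(s)+cs\big]=\delta\log(1+c),\qquad c\ge0. \tag{A.8}$$

Let $\bar x=\min\{x,2\ell\}$ and $E=\{|Y_s|>(\sqrt{\bar x}-\ell^{1/4})_+\}$. Then $\mathbb P(E\mid\omega=1)\ge\Phi(\ell^{1/4})$ and $\mathbb P(E)\le e^{-\bar x/2+o(\ell)}$. By data processing,

$$I(\omega;Y_s)\ge\epsilon\Big[\mathbb P(E\mid\omega=1)\log\frac1{\mathbb P(E)}-\log2\Big].$$

Since $H(\omega)\le\epsilon(\ell+1)$, we conclude that, uniformly in $s$, $a$ and $\Pi$,

$$2I(\omega;Y_s)\ge\epsilon\big[\min\{x,2\ell\}-o(\ell)\big],\qquad2H(\omega\mid Y_s)\le\epsilon\big[(2\ell-x)_++o(\ell)\big]. \tag{A.9}$$

*Above the threshold.* Suppose $\delta\ge(1+\eta)\delta^\star$, so that $(\delta-\epsilon)L\ge2(1+\eta)\epsilon\ell$. Take any $\Pi\in\mathcal P$ and $s=s_\Pi(\delta)$.

If $s\ge\delta-\epsilon$, then $x\ge2(1+\eta)\ell$, because $\mathsf{snr}\ge L$. Otherwise (A.8), (A.5) and (A.9) give

$$2(1+\eta)\epsilon\ell\le D_{\delta-\epsilon}(s)+\epsilon x\le\epsilon\big[\max\{2\ell,x\}+o(\ell)\big].$$

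In both cases $x\ge(2+\eta)\ell$ for small $\epsilon$. By (A.7), $\alpha^\Pi=o(\epsilon)$ uniformly in $\Pi$, so $q^\star\to0$.

For $\Pi^\nabla$ and $\delta\ge(1+\eta)\delta^\nabla$, the same argument applies with (A.6) in place of (A.5).

*Below the threshold.* Suppose $\delta\le(1-\eta)\delta^\star$. Fix $R>1$ with

$$R^2(1-\eta)<1-\eta/2\qquad\text{and}\qquad R^2(1-\eta/2)<1.$$

Let $|\Pi^\star|$ be uniform on $[a,Ra]$. Since $2I_\Pi(s)\le R^2s\cdot\mathsf{snr}$, (A.8) gives

$$2\min_sF_\Pi(s;\delta)\le\delta\log(1+R^2\mathsf{snr})\le R^2(1-\eta)\,\epsilon(2\ell+L). \tag{A.10}$$

Now consider any $s$ with $x\ge(2-\eta)\ell$. Adding independent noise increases differential entropy, so $2I_{\Pi^\star}(s)\ge\log x-C_R$. Since $\delta>\epsilon$,

$$D_\delta(s)\ge\epsilon\Big(\frac s\delta-1-\log\frac s\delta\Big)\ge\epsilon\Big(\log\frac{\mathsf{snr}}x-1\Big).$$

The quantity $2\epsilon I_{\Pi^\star}(s)+D_\delta(s)$ is thus at least $\epsilon(\log\mathsf{snr}-C_R-1)$. It is also nonnegative, so it is at least $\epsilon(L-C_R')$ for a constant $C_R'$. By (A.4) and (A.9),

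$$2F_\Pi(s;\delta)\ge\epsilon\big[(2-\eta)\ell+L-o(\ell)\big]\ge\big(1-\eta/2-o(1)\big)\,\epsilon(2\ell+L).$$

For small $\epsilon$ this exceeds the bound in (A.10). Every minimizer therefore has $x<(2-\eta)\ell$. By (A.7),

$$\alpha^\Pi\ge\epsilon^{R^2(1-\eta/2)+o(1)},$$

so $\alpha^\Pi/\epsilon\to\infty$ and $q^\star\ge q^\Pi\to1$.

For $\Pi^\nabla$ and $\delta\le(1-\eta)\delta^\nabla$, (A.8) gives $2\min F_{\Pi^\nabla}\le\delta L\le2(1-\eta)\epsilon\ell$. By (A.9), $2F_{\Pi^\nabla}\ge\epsilon[(2-\eta)\ell-o(\ell)]$ whenever $x\ge(2-\eta)\ell$. So again every minimizer has $x<(2-\eta)\ell$, and (A.7) yields $q^{\Pi^\nabla}\to1$. ∎
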